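# A Sampling Theorem for Periodically Activated Coordinate Networks Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate networks with periodic activations reconstruct detailed signals with far fewer neurons than samples. Bounds on the minimum eigenvalue of the Neural Tangent Kernel (NTK) matrix do not explain this, because they say nothing about the network between the samples. We prove a sampling theorem for a cosine network with two hidden layers, all of whose parameters are trained by gradient descent in the kernel regime. Signals of bandwidth $B$ on $[0,1]^d$ have about $M=B^d$ degrees of freedom. Up to powers of $\log(B/\epsilon)$, we show that width $\sqrt M$, $M$ samples and $\epsilon^{-2}$ steps suffice to recover every such signal to accuracy $\epsilon$ on the whole domain. The width and the sample size are optimal up to these logarithms. Consequently, gradient descent at width $n$ attains the approximation rate $n^{-2\alpha/d}$ on $C^\alpha$, up to logarithms, for every smoothness $\alpha$ and dimension $d$. In dimension one, the corresponding linearized ReLU network needs width of order $M$.

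## 1. Introduction

A coordinate network stores a continuous signal, such as an image or a shape, as a function of position. It is fitted to finitely many samples and then evaluated anywhere. Sitzmann et al. (2020) found that periodic activations are much better at this task than ReLU. A few hundred neurons per layer can fit an image with tens of thousands of pixels. Saratchandran, Chng & Lucey (2024) proposed to explain this advantage through the finite-width NTK, and left the analysis of training open.

We study the network with two hidden layers of width $n$,

$$f_1(x)=\phi(W_1^\top x+b_1),\qquad f_2(x)=\phi(W_2^\top f_1(x)+b_2),\qquad f(x;\theta)=W_3^\top f_2(x),\tag{1}$$

where $x\in D=[0,1]^d$ and $\phi(t)=\cos(st)$ for a frequency parameter $s$. The vector $\theta$ collects all $p=n^2+(d+3)n$ parameters. Given samples $(x_i,y_i)_{i\le N}$, gradient descent is

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\big(f(x_i;\theta)-y_i\big)^2.\tag{2}$$

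The empirical NTK is $K(x,x')=\nabla_\theta f(x;\theta_0)\cdot\nabla_\theta f(x';\theta_0)$, and $K_X$ denotes its matrix on the sample points.

Lower bounds on $\lambda_{\min}(K_X)$ lead to memorization and optimization guarantees (Nguyen et al., 2021; Montanari & Zhong, 2022; Bombari et al., 2022). A coordinate network, however, is judged by its error off the samples. Approximation theory gives optimal bounds on that error using hand-built weights, while the known rates for trained deep networks are much slower (Welper, 2023). We determine, up to logarithms, how wide the network (1) must be for training to recover the signal itself. The contributions are as follows.

1. **A sampling theorem.** With $s\approx\sqrt B$ and $n\approx B^{d/2}$, gradient descent recovers all signals of bandwidth $B$ from about $B^d$ samples. The width depends only polylogarithmically on the accuracy, and the number of steps only polylogarithmically on the bandwidth (Theorem 3.1).

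2. **A spectral bound on the continuum.** At this width, the NTK is well conditioned on the entire frequency band $|\zeta|\le s^2$, up to an error smaller than any power of $1/n$ (Theorem 3.2).

3. **Optimal rates.** Up to logarithms, the trained network attains the optimal approximation rate and the minimax regression rate on every Hölder class (Section 5). Section 7 gives lower bounds and a separation from ReLU.

## 2. Notation and Assumptions

**Notation.** The dimension $d$ is fixed. Constants $C,c>0$ depend only on $d$ and may change between occurrences. The constant $C_*=C_*(d)$ is chosen last and sufficiently large; $C$ and $c$ do not depend on it. Unmarked norms are Euclidean, operator or $L^2$ norms. We write $\|y\|_N^2=N^{-1}\sum_i y_i^2$, and apply this norm to functions through their values at the $x_i$.

The Fourier transform is unitary, with kernel $(2\pi)^{-d/2}e^{-i\zeta\cdot x}$. Let $P_B$ be the projection of $L^2(\mathbb R^d)$ onto the frequencies $|\zeta|\le B$, and let $PW_B$ be the set of real functions in its range. Elements of $L^2(D)$ are real and are extended by zero.

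For $\xi\in\mathbb R^p$ put $\mathcal J\xi(x)=\nabla_\theta f(x;\theta_0)\cdot\xi$. Thus $K=\mathcal J\mathcal J^*$ as an operator on $L^2(D)$.

**Network weights distribution.** Let $n=2m$. The entries of $W_1$ are $\mathcal N(0,1)$, those of $W_2$ are $\mathcal N(0,2/n)$, and the biases are uniform on $[0,2\pi/s]$. All are independent, except that neuron $m+j$ of the second layer is a copy of neuron $j$. The first $m$ output weights equal $\beta$ and the last $m$ equal $-\beta$. This standard pairing makes $f(\cdot\,;\theta_0)=0$. The weights are not tied during training. Since the biases are uniform over a period, all results also hold for the sine activation.

**Width, samples and scale.** Fix an accuracy $\epsilon\in(0,1)$ and an integer $\ell\ge2$ with $nN/\epsilon\le e^\ell$. We assume:

- **A1.** $s\ge\ell^{C_*}$ and $n\ge\ell^{C_*}s^d$.
- **A2.** For some integer $q\ge\ell^{C_*}s^2$, each of the $q^d$ congruent cubical cells of $D$ contains between $N/(2q^d)$ and $2N/q^d$ sample points.
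- **A3.** $\beta\ge e^{C_*\ell}$.

Assumption A2 covers regular grids, jittered grids and sufficiently large uniform random samples. Assumption A3 places training in the kernel regime. The natural scale of the NTK is

$$\kappa=\beta^2n^2s^{2-2d}\ge\beta^2.$$

**Negligible terms.** The letter $\tau$ denotes any nonnegative quantity bounded by $Ce^{-c\ell^2}$. Both $e^{C\ell}\tau$ and $\sqrt\tau$ are again of this form, so $\tau$ absorbs powers of $n,N,s$ and $1/\epsilon$. By A1 we have $e^\ell\ge2^{C_*}$, so $\ell$ exceeds any given constant $C$ once $C_*$ is large.

## 3. Main Result

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the range of $K_X$. It has rank at most $p$ and does not depend on the labels. In the following theorem, $\nu$ accounts both for noise and for any part of the signal outside the band.

**Theorem 3.1 (Sampling theorem).** *Assume A1–A3, and set $\eta=1/(\ell\kappa)$ and $T=\lceil\ell^{C_*}\epsilon^{-2}\rceil$. With probability at least $1-1/n$ over the initialization, the following holds simultaneously for all $g\in PW_{s^2}$ and $\nu\in\mathbb R^N$ with $\|g\|,\|\nu\|_N\le n$. Gradient descent (2) on the labels $y_i=g(x_i)+\nu_i$ satisfies*

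$$\|f(\cdot\,;\theta_T)-g\|_{L^2(D)}\le\epsilon\,(1+\|g\|)+C\|\Pi\nu\|_N.\tag{3}$$

*The error in $L^\infty(D)$ is at most $\sqrt N$ times the right side of (3).*

Given $B\ge2$, take $\ell$ to be a large multiple of $\lceil\log(B/\epsilon)\rceil$ and $s=\max(\sqrt B,\ell^{C_*})$. The assumptions can then be met with

$$n=B^{d/2}\operatorname{polylog}(B/\epsilon),\qquad N=B^d\operatorname{polylog}(B/\epsilon),\qquad T=\epsilon^{-2}\operatorname{polylog}(B/\epsilon),$$

and with $\beta$ polynomial in $B/\epsilon$. The theorem rests on the following two-sided estimate.

**Theorem 3.2 (NTK bounds).** *Assume A1–A3. With probability at least $1-C/n^2$,*

$$\langle v,Kv\rangle\ge\ell^{-C}\kappa\,\big(\|P_{s^2}v\|^2-\tau\|v\|^2\big)\quad\text{for all }v\in L^2(D),\tag{4}$$

*and $\lambda_{\max}(K_X)\le C\kappa N$.*

## 4. Proof of Theorems 3.1 and 3.2

We rescale the input by $s$. Let $w_a$ be the columns of $W_1$, and let $u_1,\dots,u_m\sim\mathcal N(0,I_n)$ be the first $m$ columns of $\sqrt m\,W_2$. Put $\vartheta_a=s(b_1)_a$ and $\gamma_j=s(b_2)_j$, and define

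$$h(x)=m^{-1/2}\big(\cos(w_a\cdot x+\vartheta_a)\big)_{a\le n},\qquad z_u=u\cdot h,\qquad S_j=\sin(sz_{u_j}+\gamma_j).$$

By the pairing, the first-layer derivatives of $f$ vanish at $\theta_0$. The chain rule gives, for $x,x'\in sD$,

$$K(x/s,x'/s)=2\beta^2s^2\big(m\,h(x)\cdot h(x')+1\big)\sum_{j\le m}S_j(x)S_j(x')+f_2(x/s)\cdot f_2(x'/s).\tag{5}$$

The range of $\mathcal J$ therefore contains, after rescaling, all sums $\sum_j(\xi_j\cdot h)S_j$. The two factors play different roles. The functions $\xi\cdot h$ supply about $s^d$ spatial windows (Theorem 6.1). Inside each window, the oscillations $S_j$ resolve about $s^d$ frequencies (Theorem 6.2). Each second-layer neuron has its own vector $\xi_j$, so the two counts multiply.

We also need three lemmas, which are proved in Appendix B.

**Lemma 4.1.** *With probability at least $1-C/n^2$, $\lambda_{\max}(K_X)\le C\kappa N$.*

**Lemma 4.2.** *With probability at least $1-C/n^2$, every $F=\mathcal J\xi-g$ with $\|\xi\|\le e^{C\ell}/\beta$, $g\in PW_{s^2}$ and $\|g\|\le n$ satisfies*

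$$\|F\|_{L^2(D)}\le C\|F\|_N+\tau,\qquad \|F\|_{L^\infty(D)}\le\sqrt N\,\|F\|_{L^2(D)}+\tau.$$

Let $J:\mathbb R^p\to(\mathbb R^N,\|\cdot\|_N)$ be $\mathcal J$ followed by sampling, so that $JJ^*=K_X/N$. The linearized iterates are $\xi_0=0$ and $\xi_{t+1}=\xi_t-\eta J^*(J\xi_t-y)$.

**Lemma 4.3.** *Suppose that $\eta\|J\|^2\le1$, $\|y\|_N\le e^{2\ell}$, and $\|W_2\|_F\le n$ at initialization. Then*

$$\|\xi_T\|\le e^{C\ell}/\beta,\qquad \|f(\cdot\,;\theta_T)-\mathcal J\xi_T\|_{L^\infty(D)}\le e^{C\ell}/\beta.$$

**Proof of Theorem 3.2.** The upper bound is Lemma 4.1. For the lower bound, put $r=\ell^2$ and let $I$ be the set of points of $\mathbb Z^d$ within distance $r$ of $sD$. We work on the events of Lemma A.2, of Theorem 6.1, and of Theorem 6.2 for all the balls $\mathbb B(k,r)$ with $k\in I$.

Define the windows $\chi_k(x)=(\pi\ell^2)^{-d/4}e^{-|x-k|^2/2\ell^2}$. Poisson summation and Gaussian tail bounds give

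$$\sum_{k\in\mathbb Z^d}\chi_k^2=1+O(\tau),\qquad \|\chi_k-P_1\chi_k\|_\infty\le\tau,\qquad \chi_k\le\tau\ \text{ off }\mathbb B(k,r).$$

On $sD$, the first sum can be restricted to $I$.

Let $v\in L^2(sD)$ have norm one, and put $v_k=v\chi_k1_{\mathbb B(k,r)}$. For a unit vector $g\in PW_s$, the product $g\,P_1\chi_k$ lies in $PW_{2s}$. Hence

$$\langle v,g\rangle=\sum_{k\in I}\langle v_k,g\chi_k\rangle+O(\tau)=\sum_{k\in I}\langle P_{2s}v_k,g\chi_k\rangle+O(\tau).$$

Since $\sum_k\|g\chi_k\|^2\le2$, the Cauchy–Schwarz inequality and Theorem 6.2 yield

$$\|P_sv\|^2\le C\sum_{k\in I}\|P_{2s}v_k\|^2+\tau\le\ell^C\frac{s^d}m\sum_{j\le m}\sum_{k\in I}\langle vS_j,\chi_k\rangle^2+\tau.$$

For any unit vector $(c_k)_{k\in I}$, the Schur test gives $\|\sum_kc_k\chi_k\|^2\le C\ell^d$. Apply Theorem 6.1 to $\sum_kc_kP_1\chi_k$. It shows that $\sum_kc_k\chi_k=\xi\cdot h+O(\tau)$ on $sD$ for some $\|\xi\|\le\ell^C$. Taking the supremum over $(c_k)$ gives

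$$\sum_{k\in I}\langle vS_j,\chi_k\rangle^2\le\ell^C\Big\|\int vS_jh\Big\|^2+\tau.$$

Finally, let $v_0(x)=s^{d/2}v(sx)$, which is an arbitrary unit vector of $L^2(D)$. Then $\|P_{s^2}v_0\|=\|P_sv\|$, and (5) gives

$$\langle v_0,Kv_0\rangle\ge2\beta^2s^{2-d}m\sum_j\Big\|\int vS_jh\Big\|^2=\frac\kappa2\cdot\frac{s^d}m\sum_j\Big\|\int vS_jh\Big\|^2.$$

The last three displays imply (4). ∎

**Proof of Theorem 3.1.** Work on the events of Theorem 3.2 and Lemma 4.2, and on the event $\|W_2\|_F\le n$, which fails with probability at most $\tau$. The total failure probability is at most $1/n$. On these events $\eta\|J\|^2\le C/\ell\le1$.

Put $a=\ell^C/\kappa$. By (4), for all $v\in L^2(D)$,

$$\langle v,g\rangle^2\le\|g\|^2\big(a\|\mathcal J^*v\|^2+\tau\|v\|^2\big).$$

Apply the Riesz representation theorem in $\mathbb R^p\oplus L^2(D)$ to the functional $(\sqrt a\,\mathcal J^*v,\sqrt\tau\,v)\mapsto\langle v,g\rangle$. This gives

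$$g=\mathcal J\xi+\rho,\qquad\|\xi\|\le\sqrt a\,\|g\|,\qquad\|\rho\|_{L^2(D)}\le\tau.$$

By Lemma 4.2, $\|\rho\|_N\le\tau$ as well.

Let $U=I-\eta JJ^*$, so that $0\preceq U\preceq I$. Since $J\xi_T=(I-U^T)y$, at the sample points we have

$$\mathcal J\xi_T-g=-U^TJ\xi-U^T\rho+(I-U^T)\Pi\nu.$$

The inequality $\lambda(1-\lambda)^{2T}\le1/T$ on $[0,1]$ gives $\|U^TJ\|\le(\eta T)^{-1/2}$. Therefore

$$\|\mathcal J\xi_T-g\|_N\le\ell^CT^{-1/2}\|g\|+\tau+\|\Pi\nu\|_N.$$

Since $\|g\|_\infty\le Cs^d\|g\|$, we have $\|y\|_N\le e^{2\ell}$, and Lemma 4.3 applies. Combining it with Lemma 4.2 for $F=\mathcal J\xi_T-g$ gives

$$\|f(\cdot\,;\theta_T)-g\|_{L^2(D)}\le\ell^CT^{-1/2}\|g\|+C\|\Pi\nu\|_N+\tau+e^{C\ell}/\beta.$$

For large $C_*$ this implies (3). The second inequality of Lemma 4.2 gives the uniform bound. ∎

## 5. Implications for the Approximation Capability of the Network

Theorem 3.1 bounds the error of the trained network by the error of any band-limited approximation to the labels. It therefore applies to signals of any smoothness. In this section only, constants may also depend on $\alpha$ and $C_*$.

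**Theorem 5.1.** *Let $\alpha>0$, and let $\mathcal H$ be the unit ball of $C^\alpha(D)$. In each case below one can choose $s,\beta,\eta,T$ independently of the signal, with $\beta,T\le n^C$, so that the stated bound holds.*

*(a) Let $n$ be large and even, and use noiseless samples on a grid of $\lfloor n^{2/d}\rfloor^d$ points. With probability at least $1-1/n$,*

$$\sup_{g\in\mathcal H}\|f(\cdot\,;\theta_T)-g\|_{L^2(D)}\le(\log n)^C\,n^{-2\alpha/d}.$$

*(b) Let the $x_i$ be i.i.d. uniform on $D$, and let $y_i=g(x_i)+e_i$ with independent centered noise $|e_i|\le1$. Take $n\asymp N^{d/(4\alpha+2d)}$. With probability $1-o(1)$ over the sample points and the initialization,*

$$\sup_{g\in\mathcal H}\mathbb E_e\|f(\cdot\,;\theta_T)-g\|_{L^2(D)}^2\le(\log N)^C\,N^{-2\alpha/(2\alpha+d)}.$$

**Proof.** Take $\epsilon=n^{-2\alpha/d}$, $\ell=\lceil\log(nN/\epsilon)\rceil$, $s=n^{1/d}\ell^{-C_*}$, $q=\lfloor n^{2/d}\rfloor$ and $\beta=e^{C_*\ell}$. Then A1 and A3 hold for large $n$. In (a), A2 holds for the grid of cell centers. In (b), it holds with probability $1-o(1)$ by the scalar Chernoff bound, because $N/q^d$ grows like a positive power of $N$.

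Extend $g$ to a compactly supported $C^\alpha$ function. Smoothly cutting off its spectrum at radius $s^2$ gives, by Jackson's theorem, a function $\tilde g\in PW_{s^2}$ with $\|\tilde g\|\le C$ and $\|g-\tilde g\|_\infty\le Cs^{-2\alpha}$. Apply Theorem 3.1 to $\tilde g$ with $\nu_i=y_i-\tilde g(x_i)$. This proves (a). For (b), use in addition $\mathbb E\|\Pi e\|_N^2\le p/N\le Cn^2/N$. ∎

Up to logarithms, the rate in (a) is $p^{-\alpha/d}$. No method whose $p$ parameters depend continuously on the signal can do better (DeVore et al., 1989; Siegel, 2024). The rate in (b) is the minimax rate up to logarithms (Stone, 1982), and it is reached with fewer parameters than samples.

## 6. Frame Bounds for the Feature Maps

This section states the two estimates used in Section 4. Assume A1, and put $R=2\sqrt d\,s$ and $r=\ell^2$.

**Theorem 6.1 (First layer).** *With probability at least $1-\tau$, for every $G\in PW_1$ there is $\xi\in\mathbb R^n$ with*

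$$\|\xi\|\le C\|G\|,\qquad\sup_{|x|\le R}|\xi\cdot h(x)-G(x)|\le\tau\|G\|.$$

**Theorem 6.2 (Second layer).** *Fix a first layer satisfying the conclusions of Theorem 6.1 and Lemma A.2, and a point $x_0$ with $|x_0|+r+1\le R$. With probability at least $1-\tau$ over the second layer, every real $v\in L^2$ supported in $\mathbb B(x_0,r)$ satisfies*

$$\|P_{2s}v\|^2\le\ell^C\,\frac{s^d}m\sum_{j\le m}\langle v,S_j\rangle^2+\tau\|v\|^2.$$

The proofs are in Appendices C and D. The main difficulty is the size of the error term in Theorem 6.2. A direct comparison with the infinite-width kernel leaves an error of order $s^d/m$, which at our width is only polylogarithmically small.

We instead control each frequency band using only those neurons whose instantaneous frequency $s\nabla z_{u_j}$ stays in a slightly larger band. There are enough such neurons, and their sampling error involves only the energy of $v$ in the larger band. Iterating over $\ell^2$ nested bands reduces the error to $\tau$.

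## 7. Optimality and Comparison with ReLU

### 7.1 The width and sample size are necessary

**Proposition 7.1.** *For $B\ge C$ there is a subspace $\mathcal E\subset PW_B$ of dimension at least $cB^d$ on which $\|g\|_{L^2(D)}\ge c\|g\|$. If $\min(p,N)<\dim\mathcal E$, then any continuous map from labels to parameters incurs $L^2(D)$ error at least $c$ on some unit vector $g\in\mathcal E$.*

**Proof.** Fix a Schwartz function $\chi\in PW_1$ with no zero on $D$. Let $\mathcal E$ consist of the products $\chi t$, where $t$ is a real $\mathbb Z^d$-periodic trigonometric polynomial with frequencies $|\zeta|\le B-1$. Then

$$\|\chi t\|^2=\int_Dt^2\sum_{k\in\mathbb Z^d}\chi(\cdot+k)^2\le C\|\chi t\|_{L^2(D)}^2.$$

By the Borsuk–Ulam theorem, there is a unit vector $g\in\mathcal E$ such that $g$ and $-g$ yield the same labels or the same parameters. The network output is then the same for both, so its error on one of them is at least $\|g\|_{L^2(D)}$. ∎

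Finitely many gradient steps from a fixed initialization define a continuous map. Hence a guarantee like Theorem 3.1 with small $\epsilon$ requires $n\ge cB^{d/2}$ and $N\ge cB^d$.

### 7.2 ReLU needs quadratically more neurons in one dimension

**Proposition 7.2.** *Let $d=1$ and replace $\phi$ in (1) by ReLU. Let each of $W_1,b_1,W_2,b_2$ have i.i.d. centered Gaussian entries of any positive variance, with or without the pairing. For any output weights, $\mathbb E\operatorname{rank}K\le6n+2$.*

**Proof.** Functions in the range of $\mathcal J$ are affine between consecutive zeros of the preactivations. The first layer has at most $n$ zeros. It therefore suffices to show that each second-layer preactivation has at most two zeros in expectation.

Given the first layer, this expectation is $1/\pi$ times the length of the curve $(\sigma f_1(x),\sigma')$ projected radially onto the unit sphere (Edelman & Kostlan, 1995). Here $\sigma,\sigma'$ are the standard deviations of the second-layer weights and biases. That length is at most the variation of $\arctan(\sigma\|f_1\|/\sigma')$ plus the length of $f_1/\|f_1\|$ on $\{f_1\ne0\}$. The first term is at most $\pi$, because $\|f_1\|$ is convex.

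For the second term, the first-layer preactivation is a positive multiple of $Z(t)=Z_1\cos t+Z_2\sin t$. Here $Z_1,Z_2$ are independent standard Gaussian vectors, and $t\in[0,\pi/2)$ is monotone in $x$. The vectors $Z(t)$ and $Z'(t)$ are independent. Given that $k\ge2$ neurons are active at $t$, the speed of $f_1/\|f_1\|$ is a ratio $\chi_{k-1}/\chi_k$ of independent chi variables, whose mean is $1$. For $k=1$ the speed is zero. So the expected length is at most $\pi/2$. ∎

If $n=o(B)$, then with probability $1-o(1)$ some unit vector of $\mathcal E$ is orthogonal to the range of $\mathcal J$. The linearized ReLU network cannot learn that signal in any amount of time. The cosine network learns all of $\mathcal E$ at width $\sqrt B\operatorname{polylog}B$.

## 8. Related Work

Saratchandran, Chng & Lucey (2024) study $\lambda_{\min}(K_X)$ for cosine networks that have a layer of width at least $N$, following Nguyen et al. (2021). We do not use their estimates. In fact, with the other widths fixed and the variances bounded, the diagonal entries of $K_X$ have expectation $O(n_1)$ in the first-layer width $n_1$, so the growth $n_1^{3/2}$ reported there cannot hold. Saratchandran, Ramasinghe & Lucey (2024) give convergence guarantees for deep sine networks with a layer of width $N^{5/2}$, or $N^2$ under a modified initialization.

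The closest result on width is that of Bombari et al. (2022), who reach about $\sqrt N$ neurons for memorizing high-dimensional random inputs. They too use paired neurons and large output weights. Their result does not cover fixed dimension or the error off the samples. The linearization argument of Lemma 4.3 follows Chizat et al. (2019).

For hand-built ReLU networks of fixed depth, the rate $n^{-2\alpha/d}$ is known up to logarithms (Lu et al., 2021). Kohler & Langer (2021) obtain minimax rates at the width of Theorem 5.1(b) for a global empirical risk minimizer. For trained deep networks, Welper (2023) proves rates slower than the classical ones, for smoothness below $1/2$ and under a coercivity hypothesis on the NTK. Zhou et al. (2026) obtain minimax rates by comparison with the infinite-width kernel, at widths polynomial in the sample size.

Shallow networks with $n$ fixed or random features attain the rate $n^{-\alpha/d}$, and converge spectrally on very smooth targets (Liu et al., 2025; Fu & Wang, 2026; Ming & Yu, 2026). These models already use their parameters optimally, but they need one neuron per degree of freedom. Our result shows that training makes equally good use of the $n^2$ weights between two hidden layers.

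On the signal-processing side, Tancik et al. (2020) analyze Fourier features at infinite width, and Yüce et al. (2022) describe how composition widens the spectrum. Najaf & Ongie (2024) ask for a sampling theory of coordinate networks, and prove that global minimizers recover images generated by a single neuron. Avron et al. (2017) show that spectral approximation of a kernel by plain random Fourier features needs a number of features inversely proportional to the regularization. Theorem 6.2 avoids this obstacle by not approximating the whole kernel.

Several tools are borrowed. The sampling step in Theorem 6.1 is that of Cohen et al. (2013). The iteration in Theorem 6.2 is modeled on the hole-filling technique of elliptic regularity (Widman, 1971). The Borsuk–Ulam argument is that of DeVore et al. (1989), and Proposition 7.2 is a variant of the region count of Hanin & Rolnick (2019).

## 9. Discussion and Conclusion

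Two periodic layers of frequency $s$ give a tangent space that resolves bandwidth $s^2$. Up to logarithms, each hidden-to-hidden weight carries one degree of freedom of the signal, and high frequencies do not slow down training. To our knowledge, no earlier publication proves a sampling theorem at optimal width for trained deep coordinate networks.

The result has limits. It concerns the kernel regime, with a paired initialization and a polynomially large output scale, and it does not describe feature learning. Both hidden layers have frequency about $\sqrt B$, whereas the initialization of Sitzmann et al. (2020) gives the later layers an effective frequency of order one. The powers of $\ell$ are large and grow with $d$, so the bounds are asymptotic. Extending the theorem to that initialization, to unpaired output weights of standard size, and to greater depth remains open.

## A. Preliminary Lemmas

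We use two classical polynomial inequalities. Let $P$ have degree less than $\ell^2$ in each variable, and let $Q$ be a cube of side $b$. Then

$$\|P\|_{L^\infty(Q)}\le\ell^{2d}b^{-d/2}\|P\|_{L^2(Q)},\qquad\|\partial_iP\|_{L^\infty(Q)}\le2\ell^4b^{-1}\|P\|_{L^\infty(Q)}.\tag{6}$$

The first follows from the Legendre expansion, and the second is Markov's inequality.

We also use two facts about the standard Gaussian measure $\mathbb P$. Let $\mathcal K$ be a symmetric convex set and $\mathcal S$ a symmetric slab. Then

$$\mathbb P(\mathcal K\cap\mathcal S)\ge\mathbb P(\mathcal K)\,\mathbb P(\mathcal S),\qquad\mathbb P(u^*+\mathcal K)\ge e^{-\|u^*\|^2/2}\,\mathbb P(\mathcal K).\tag{7}$$

The first is due to Khatri (1967) and Šidák (1967). The second follows from a change of variables and Jensen's inequality.

**Lemma A.1.** *Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\rho$. With probability at least $1-2ke^{-t}$,*

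$$\mathbb EY\preceq2Y+8\rho tI,\qquad Y\preceq2\,\mathbb EY+8\rho tI.$$

**Proof.** Put $\lambda=8\rho t$ and conjugate $Y+\lambda I$ by $(\mathbb EY+\lambda I)^{-1/2}$. After splitting the deterministic term into small pieces, we have an independent positive sum with mean $I$ and summands of norm at most $1/(8t)$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), such a sum has spectrum in $[1/2,2]$ with probability at least $1-2ke^{-t}$. ∎

**Lemma A.2.** *With probability at least $1-C/n^2$:*

*(a) $\|h(x+i\sigma)\|\le C$ for all $x\in\mathbb R^d$ and $\sigma\in[-2,2]^d$.*

*(b) For all $|x|,|y|\le R$, with $t=x-y$,*

$$\big|h(x)\cdot h(y)-e^{-|t|^2/2}\big|\le n^{-1/3},\qquad\big\|\nabla h(x)^\top\nabla h(y)-(I-tt^\top)e^{-|t|^2/2}\big\|\le n^{-1/3}.$$

**Proof.** The squared norm in (a) is at most $\frac2n\sum_ae^{4\sqrt d|w_a|}$. By the fourth moment inequality, this average is at most $C$ with probability $1-C/n^2$.

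In (b), each entry is an average of $n$ independent centered subexponential variables. By Bernstein's inequality, it exceeds $n^{-1/3}/(2d)$ in absolute value with probability at most $2e^{-cn^{1/3}}\le\tau$. Take a union bound over a $1/n$-net of pairs $(x,y)$, which has $e^{C\ell}$ points. By (a) and Cauchy's estimates the entries are $C$-Lipschitz, so the bounds extend to all pairs. ∎

Define the seminorm

$$|u|_*=\sup_{x\in\mathbb R^d,\ \sigma\in[-1,1]^d}\frac{|z_u(x+i\sigma)|}{\sqrt{\log(2+|x|)}}.$$

Cauchy's estimates give, for multi-indices $|\mu|\le3$ and for $|\sigma|\le1/2$,

$$|\partial^\mu z_u(x+i\sigma)|\le C|u|_*\sqrt{\log(2+|x|)}.\tag{8}$$

**Lemma A.3.** *Suppose Lemma A.2(a) holds. Then $|u|_*\le C\|u\|$, and $\mathbb P(|u|_*>t)\le Ce^{-ct^2}$ for $u\sim\mathcal N(0,I_n)$.*

**Proof.** The first claim is the Cauchy–Schwarz inequality. For $k\in\mathbb Z^d$, let $Y_k$ be the supremum of $|z_u|$ on $k+[0,1]^d+i[-1,1]^d$. By the mean value property, $Y_k$ is at most $C$ times the average of $|z_u|$ on $k+[-1,2]^d+i[-2,2]^d$. The real and imaginary parts of $z_u$ are centered Gaussian with bounded variance there, so Jensen's inequality gives $\mathbb Ee^{cY_k^2}\le2$. A union bound yields

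$$\mathbb P(|u|_*>t)\le2\sum_{k\in\mathbb Z^d}(2+|k|)^{-ct^2}.$$

This proves the claim for $t\ge C$, and hence for all $t$. ∎

## B. Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** By A2, for $1\le\lambda\le q$,

$$\max_i\sum_{i'}e^{-c\lambda^2|x_i-x_{i'}|^2}\le CN\lambda^{-d}.\tag{9}$$

Let $G_{ii'}=f_1(x_i)\cdot f_1(x_{i'})+1$. Apart from the all-ones matrix, $G$ is a sum of $n$ independent rank-one matrices of norm at most $N$. The mean of that sum has entries $me^{-s^2|x_i-x_{i'}|^2/2}$. Lemma A.1 with $t=\ell^2$, together with (9) and A1, gives $\|G\|\le CnNs^{-d}$ with probability $1-\tau$.

Fix a first layer satisfying this bound and Lemma A.2. Then

$$\|h(x)-h(y)\|^2\ge c\min(|x-y|^2,1)\qquad(x,y\in sD).$$

For small $|x-y|$, this follows by integrating the second estimate of Lemma A.2(b) along the segment in both variables. Otherwise it follows from the first estimate.

Let $(Y_j)_{ii'}=S_j(sx_i)G_{ii'}S_j(sx_{i'})$. These matrices are independent and positive semidefinite, and $\|Y_j\|\le\|G\|$. Moreover,

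$$|\mathbb E(Y_j)_{ii'}|=\tfrac12|G_{ii'}|\,e^{-s^2\|h(sx_i)-h(sx_{i'})\|^2/2}\le Cn\big(e^{-cs^4|x_i-x_{i'}|^2}+e^{-cs^2}\big).$$

By (9), $\|\mathbb EY_j\|\le CnNs^{-2d}$. Lemma A.1 now gives, with probability $1-\tau$,

$$\Big\|\sum_jY_j\Big\|\le Cn^2Ns^{-2d}+C\ell^2nNs^{-d}\le Cn^2Ns^{-2d}.$$

Insert this in (5). The last term of (5) contributes at most $nN\le\kappa N$. ∎

**Proof of Lemma 4.2.** Work on the event that Lemma A.2 holds and $|u_j|_*\le\ell$ for all $j$. By Lemma A.3, it has the required probability.

Let $x$ be a complex point within distance $(\ell s)^{-2}$ of $D$. By (8),

$$|\operatorname{Im}sz_{u_j}(sx)|\le s^2(\ell s)^{-2}\,C\ell^{3/2}\le1.$$

Hence $\|\nabla_\theta f(x;\theta_0)\|\le\beta e^{C\ell}$. Fourier inversion gives $|g(x)|\le Cs^d\|g\|$. So $|F|\le e^{C\ell}$ on this complex neighborhood of $D$.

Put $k=\ell^{2d+5}$. Cover $D$, with multiplicity at most $2^d$, by cubes $Q\subset D$ made of $k^d$ cells each. By A2, their diameter is at most $(\ell s)^{-2}/2$. On each $Q$, Cauchy's estimates show that $F$ is within $e^{C\ell}2^{-\ell^2}\le\tau$ of its Taylor polynomial $P$ of degree $\ell^2-1$.

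Let $a$ be the root mean square of $P$ on $Q$. By (6), the oscillation of $P$ on one cell is at most $2d\ell^{2d+4}a/k\le a/2$. On each cell, $|P|$ is therefore at most $a/2$ plus its smallest sampled value in that cell. Taking $L^2(Q)$ norms and using A2,

$$\tfrac12\|P\|_{L^2(Q)}\le\Big(\frac2N\sum_{x_i\in Q}P(x_i)^2\Big)^{1/2}.$$

Squaring and summing over $Q$ gives the first claim. Since $q^d\le N$, (6) also gives $\|P\|_{L^\infty(Q)}\le\sqrt N\|P\|_{L^2(Q)}$. This gives the second claim. ∎

**Proof of Lemma 4.3.** We have $\eta\le\beta^{-2}$ and $T\le e^{2\ell}$. For $x\in D$ and $\|\theta-\theta_0\|\le1$, the chain rule bounds both $\|\nabla_\theta f\|$ and $\|\nabla_\theta^2f\|$ by $\beta e^{C\ell}$.

The linearized residual has norm at most $\|y\|_N$. Hence, for $t\le T$,

$$\|\xi_t\|\le T\eta\|J\|\,\|y\|_N\le e^{C\ell}/\beta.$$

Put $\Delta_t=\theta_t-\theta_0$, and suppose that $\|\Delta_t-\xi_t\|\le1/\beta$. Then $\|\Delta_t\|\le e^{C\ell}/\beta\le1$. Since $f(\cdot\,;\theta_0)=0$, Taylor's theorem gives, uniformly on $D$,

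$$|f(x;\theta_t)-\mathcal J\Delta_t(x)|\le e^{C\ell}/\beta,\qquad\|\nabla_\theta f(x;\theta_t)-\nabla_\theta f(x;\theta_0)\|\le e^{C\ell}.\tag{10}$$

It follows that $\|\nabla\mathcal L(\theta_t)-J^*(J\Delta_t-y)\|\le e^{C\ell}$. Because $\|I-\eta J^*J\|\le1$,

$$\|\Delta_{t+1}-\xi_{t+1}\|\le\|\Delta_t-\xi_t\|+e^{C\ell}/\beta^2.$$

By induction and A3, $\|\Delta_t-\xi_t\|\le Te^{C\ell}/\beta^2\le1/\beta$ for all $t\le T$. In particular, $|\mathcal J(\Delta_T-\xi_T)|\le\beta e^{C\ell}\cdot Te^{C\ell}/\beta^2$ on $D$. Together with (10), this proves the lemma. ∎

## C. Proof of Theorem 6.1

Let $\mu$ be the law of $(w_a,\vartheta_a)$. Partition $Q=[-1,1]^d$ into congruent cubes of side between $1/(20dR)$ and $1/(10dR)$. Let $\mathcal V$ be the space of functions

$$\psi(w,\vartheta)=P(w)\cos\vartheta+\tilde P(w)\sin\vartheta,$$

where $P$ and $\tilde P$ vanish off $Q$ and, on each small cube, are polynomials of degree less than $\ell^2$ in each variable.

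The Gaussian density is bounded below on $Q$. So (6) gives $\|\psi\|_\infty^2\le CR^d\ell^{4d}\|\psi\|_{L^2(\mu)}^2$ on $\mathcal V$. Apply Lemma A.1, with $t=\ell^2$, to the empirical Gram matrix of an orthonormal basis of $\mathcal V$. By A1, with probability $1-\tau$,

$$\|\psi\|_{L^2(\mu)}^2\le\frac4n\sum_a\psi(w_a,\vartheta_a)^2\qquad(\psi\in\mathcal V).\tag{11}$$

For $G\in PW_1$, put $\Gamma(w,\vartheta)=2e^{|w|^2/2}\operatorname{Re}\big(\hat G(w)e^{-i\vartheta}\big)$. Then $\Gamma$ vanishes for $w\notin Q$, and $\|\Gamma\|_{L^2(\mu)}\le C\|G\|$. By Fourier inversion,

$$G(x)=\int\Gamma(w,\vartheta)\cos(w\cdot x+\vartheta)\,d\mu.$$

By (11) and the Riesz representation theorem, there is $\xi\in\mathbb R^n$ with $\|\xi\|\le C\|G\|$, and with $\xi_a=0$ when $w_a\notin Q$, such that

$$\int\Gamma\psi\,d\mu=m^{-1/2}\sum_a\xi_a\psi(w_a,\vartheta_a)\qquad(\psi\in\mathcal V).$$

Fix $|x|\le R$. Taylor expansion in $w$ on each small cube gives $\psi\in\mathcal V$ that is within $e^{-\ell^2}$ of $\cos(w\cdot x+\vartheta)$ for $w\in Q$. Inserting this $\psi$ gives $|G(x)-\xi\cdot h(x)|\le\tau\|G\|$. ∎

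## D. Proof of Theorem 6.2

Translate coordinates so that $x_0=0$, and define $|u|_*$ in the new coordinates. Lemma A.2(a), and hence Lemma A.3, are unaffected. Lemma A.2(b) and Theorem 6.1 remain valid on $\mathbb B(0,r+1)$. Throughout, $v$ is real, has norm one, and is supported in $\mathbb B(0,r)$.

**Linear phases.** Put $\Lambda=\ell^{d+3}$. We claim that there is a matrix $V\in\mathbb R^{n\times d}$ with

$$\|V\|\le\Lambda,\qquad|z_{Vk}(x)-k\cdot x|\le\tau|k|\quad(k\in\mathbb R^d,\ |x|\le r).\tag{12}$$

To construct its $i$th column, restrict the $i$th coordinate function to $\mathbb B(0,2r)$, convolve with the $\mathcal N(0,\ell^2I)$ density, and apply $P_1$. The result has norm at most $C\ell^{d+2}$. By Gaussian tail bounds in space and in frequency, it is within $\tau$ of the coordinate function on $\mathbb B(0,r)$. Now apply Theorem 6.1.

**Selecting neurons.** Put $\delta=\ell^{-3}/\Lambda$ and $A_0=C_0\sqrt{\log\ell}$, where $C_0=C_0(d)$ is fixed in Lemma D.1. Define the seminorm

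$$[u]=\max\Big\{\sup_{|x|\le r+1}|\nabla z_u(x)|,\ \frac{|u|_*}\ell,\ \frac{|V^\top u|}{\ell\Lambda}\Big\}.$$

It satisfies $[u]\le C\|u\|$. The first term restricts the instantaneous frequency, and the other two are mild regularity conditions. The next lemma shows that the restricted neurons cover their band up to its edge.

**Lemma D.1.** *Let $A\in[A_0,A_0+1]$, $|y|\le r+1$ and $|\omega|\le A$. Then*

$$\mathbb P\big([u]\le A+\delta,\ |\nabla z_u(y)-\omega|\le\delta\big)\ge\ell^{-C}.$$

**Proof.** Let $u^*=\nabla h(y)\omega$, so that $\|u^*\|\le CA$. For $|x|\le r+1$ put $t=x-y$. By Lemma A.2(b) and A1, $\nabla z_{u^*}(x)$ is within $\delta/2$ of $(I-tt^\top)e^{-|t|^2/2}\omega$. We have the elementary inequality

$$\max(1,|t|^2-1)\,e^{-|t|^2/2}\le1-\tfrac13\min(|t|^2,1).$$

It follows that

$$|\nabla z_{u^*}(y)-\omega|\le\frac\delta2,\qquad|\nabla z_{u^*}(x)|\le A+\frac\delta2-\frac A3\min(|t|^2,1).\tag{13}$$

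Let $\mathcal K$ be the symmetric convex set defined by

$$|u|_*\le C,\qquad|V^\top u|\le C\Lambda,\qquad|\partial^\mu z_u(y)|\le c\delta\quad(1\le|\mu|\le2).$$

For large $C$, the first two conditions hold together with probability at least $1/2$. Each remaining condition is a slab of probability at least a constant times $\delta$. By (7), $\mathbb P(\mathcal K)\ge\ell^{-C}$.

For $u\in\mathcal K$, (8) bounds the derivatives of $z_u$ of order at most three by $C\sqrt{\log\ell}$ on $\mathbb B(0,r+1)$. Use Taylor's theorem when $|t|\le1$, and the gradient bound otherwise. This gives

$$|\nabla z_u(x)|\le\frac\delta2+C\sqrt{\log\ell}\,\min(|t|^2,1).\tag{14}$$

Choose $C_0$ to be at least three times the constant in (14). Adding (13) and (14) shows that every element of $u^*+\mathcal K$ satisfies both gradient conditions of the lemma. The other two terms in $[u^*+u]$ are at most $CA/\ell$. Finally, (7) gives

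$$\mathbb P(u^*+\mathcal K)\ge e^{-CA^2}\,\mathbb P(\mathcal K)\ge\ell^{-C}.\qquad∎$$

Let $\varphi_y(x)=(s/\pi)^{d/4}e^{-s|x-y|^2/2}$. Seen through this window, a selected neuron is nearly a pure tone.

**Lemma D.2.** *Let $[u]\le A_0+2$ and $|y|\le r+1$. The Fourier transform of $\varphi_ye^{isz_u}$ has $L^2$ norm at most $\tau$ outside $\mathbb B(s\nabla z_u(y),\delta s)$.*

**Proof.** For all $x\in\mathbb R^d$ and $|\sigma|\le1/2$,

$$|\nabla z_u(x+i\sigma)-\nabla z_u(y)|\le\ell^2(|x-y|+|\sigma|).$$

This follows from (8), using second derivatives if $|x-y|\le1$ and first derivatives otherwise.

Consider the entire function $F(x)=\varphi_y(x)\exp\big(is(z_u(x)-\nabla z_u(y)\cdot x)\big)$, and let $\sigma_0=\ell^{-2}s^{-1/2}$. The phase is real on $\mathbb R^d$. Integrating the preceding bound in the imaginary direction gives

$$|F(x+i\sigma)|\le C\varphi_y(x)\,e^{\sqrt s|x-y|}\qquad(|\sigma|\le\sigma_0).$$

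By a contour shift and Plancherel's theorem, $\|e^{-\sigma\cdot\zeta}\hat F\|=\|F(\cdot+i\sigma)\|\le C$. Take $\sigma$ to be $\pm\sigma_0$ times each coordinate vector. Then the norm of $\hat F$ on $\{|\zeta|>\delta s\}$ is at most $Ce^{-\sigma_0\delta s/\sqrt d}$, which is at most $\tau$ by A1. ∎

For $u$ standard Gaussian and $\gamma$ an independent uniform phase, define

$$Q_A(v)=s^d\,\mathbb E\big[1_{[u]\le A}\langle v,\sin(sz_u+\gamma)\rangle^2\big]=\frac{s^d}2\,\mathbb E\big[1_{[u]\le A}|\langle v,e^{isz_u}\rangle|^2\big],$$

$$\widehat Q(v)=\frac{s^d}m\sum_{j\le m}\langle v,S_j\rangle^2.$$

**Lemma D.3.** *Let $A\in[A_0,A_0+1]$ and $A'=A+\frac12\ell^{-2}$. Then, for every $v$,*

$$\|P_{(A-\delta)s}v\|^2\le\ell^CQ_{A'}(v)+\tau.$$

**Proof.** The windowed Fourier transform

$$\mathcal Wv(y,\omega)=(s/2\pi)^{d/2}\langle v,\varphi_ye^{is\omega\cdot x}\rangle$$

is an isometry from $L^2(\mathbb R^d)$ into $L^2(\mathbb R^{2d})$. With $Z\sim\mathcal N(0,I_d)$, Plancherel's theorem in $y$ gives

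$$\iint_{|\omega|\le A}|\mathcal Wv|^2=\int|\hat v(\zeta)|^2\,\mathbb P\big(|\zeta+\sqrt{s/2}\,Z|\le As\big)\,d\zeta\ge\tfrac12\|P_{(A-\delta)s}v\|^2.$$

The region $|y|>r+1$ contributes at most $\tau$, because $v$ is supported in $\mathbb B(0,r)$. Let

$$\Gamma_u=\{(y,\omega):|y|\le r+1,\ |\omega-\nabla z_u(y)|\le\delta\}.$$

Lemma D.1 and Fubini's theorem yield

$$\|P_{(A-\delta)s}v\|^2\le\ell^C\,\mathbb E\Big[1_{[u]\le A+\delta}\iint_{\Gamma_u}|\mathcal Wv|^2\Big]+\tau.\tag{15}$$

Fix $u$ with $[u]\le A+\delta$, and put $v_u=e^{isz_u}P_{2\delta s}(e^{-isz_u}v)$. For $(y,\omega)\in\Gamma_u$, Lemma D.2 applied to $-u$ shows that $\varphi_ye^{is(\omega\cdot x-z_u)}$ is within $\tau$ of the range of $P_{2\delta s}$. So $|\mathcal Wv-\mathcal Wv_u|\le\tau$ on $\Gamma_u$, a set of measure at most $\ell^C$. By the isometry and Plancherel's theorem,

$$\iint_{\Gamma_u}|\mathcal Wv|^2\le2\|v_u\|^2+\tau=2\Big(\frac s{2\pi}\Big)^d\int_{|k|\le2\delta}\big|\langle v,e^{is(z_u+k\cdot x)}\rangle\big|^2dk+\tau.\tag{16}$$

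By (12), we may replace $z_u+k\cdot x$ by $z_{u+Vk}$ at a cost of $\tau$. Since $\|Vk\|\le2\ell^{-3}$, we have $[u+Vk]\le A'$. Also $|u\cdot Vk|\le2(A+\delta)\ell^{-2}$. So the ratio of the Gaussian densities at $u$ and at $u+Vk$ is

$$\exp\big(u\cdot Vk+\|Vk\|^2/2\big)\le2.$$

Changing variables, for each $|k|\le2\delta$ we obtain

$$s^d\,\mathbb E\big[1_{[u]\le A+\delta}|\langle v,e^{isz_{u+Vk}}\rangle|^2\big]\le4Q_{A'}(v).$$

Combining this with (15) and (16) proves the lemma. ∎

**Lemma D.4.** *Fix $0<A\le A_0+2$. With probability at least $1-\tau$, for every $v$,*

$$Q_A(v)\le8\widehat Q(v)+\ell^C\frac{s^d}m\|P_{(A+\delta)s}v\|^2+\tau.$$

**Proof.** Let $\psi=\|\varphi_0\|_{L^1}^{-1}\int_{|y|\le r+1}\varphi_y\,dy$. Then $0\le\psi\le1$ and $\|\psi\|^2\le Cr^d$, and $\psi\ge1-\tau$ on $\mathbb B(0,r)$.

Suppose $[u]\le A$, and put $F=\psi\sin(sz_u+\gamma)$. Lemma D.2, applied to $\pm u$ and integrated in $y$, gives

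$$\|F-P_{(A+\delta)s}F\|\le\tau.$$

The norm of $F$ outside $[-2r,2r]^d$ is at most $\tau$. Inside this cube, $F$ is $e^{C\ell}$-Lipschitz by (8). Let $\mathcal A$ be the orthogonal projection onto step functions on a grid in this cube with mesh of order $e^{-\ell^2}$. Then $\|F-\mathcal AF\|\le\tau$, and $\mathcal A$ has rank at most $e^{C\ell^2}$.

Define $X=1_{[u]\le A}\,P_{(A+\delta)s}\mathcal AF$. This random vector takes values in a fixed subspace of $PW_{(A+\delta)s}$ of dimension at most $e^{C\ell^2}$. It satisfies $\|X\|^2\le Cr^d$ and

$$\big|\langle v,X\rangle-1_{[u]\le A}\langle v,\sin(sz_u+\gamma)\rangle\big|\le\tau.\tag{17}$$

Let $X_j$ be the copy of $X$ given by $(u_j,\gamma_j)$. Apply Lemma A.1 to $\sum_jX_j\otimes X_j$ on that subspace, with $t=\ell^3$. With probability $1-\tau$, for every $v$,

$$\mathbb E\langle v,X\rangle^2\le\frac2m\sum_j\langle v,X_j\rangle^2+\frac{Cr^d\ell^3}m\|P_{(A+\delta)s}v\|^2.$$

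Multiply by $s^d$, use (17) on both sides, and drop the indicators on the right. ∎

**Proof of Theorem 6.2.** For $0\le k\le\ell^2$, put

$$A_k=A_0+k\ell^{-2},\qquad E_k=\|P_{(A_k-\delta)s}v\|^2.$$

With probability $1-\tau$, Lemma D.4 holds at all the levels $A_k'=A_k+\frac12\ell^{-2}$. Since $A_k'+\delta\le A_{k+1}-\delta$, Lemmas D.3 and D.4 give, for $k<\ell^2$,

$$E_k\le\ell^C\widehat Q(v)+\ell^C\frac{s^d}mE_{k+1}+\tau\le\ell^C\widehat Q(v)+\tfrac12E_{k+1}+\tau.$$

The last step uses A1, and the constants do not depend on $k$. Iterating, and using $E_{\ell^2}\le1$, we obtain

$$E_0\le2\ell^C\widehat Q(v)+2\tau+2^{-\ell^2}.$$

Finally, $A_0-\delta\ge2$, so $\|P_{2s}v\|^2\le E_0$. ∎
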